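# Weak limits of approximate solutions of accretive variational inequalities in $L^p$ and other uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minty's argument identifies weak limits of approximate solutions of monotone problems. Its accretive version uses a weakly continuous duality mapping, which $L^p[0,1]$ lacks for $p\ne2$. We prove three results without this hypothesis. First, let $S,T$ be nonexpansive self-mappings of a closed convex subset of a uniformly convex space with uniformly Gâteaux differentiable norm. Then every weak sequential cluster point of the hybrid approximations solves the variational inequality for $I-S$ over $\operatorname{Fix}(T)$, however the two parameters tend to zero. Second, in $L^p$, $1<p<\infty$, weak limits of penalty approximations, and of Galerkin approximations by norm-one projections, are solutions for every continuous accretive operator defined on the whole space. Third, both $L^p$ statements fail, even for Lipschitz operators, in suitable uniformly convex and uniformly smooth renormings of $\ell^2$.

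**MSC:** 47H06; 47H09; 47J25; 46B08

**Keywords:** hybrid method; accretive operator; demiclosedness principle; Galerkin method; stable Banach space

## 1 Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $S,T$ be nonexpansive self-mappings of a nonempty closed convex set $C\subset E$. The hierarchical variational inequality asks for a point

$$x^*\in\operatorname{Fix}(T)\quad\text{with}\quad\langle (I-S)x^*,J(z-x^*)\rangle\ge0,\quad\forall z\in\operatorname{Fix}(T).\tag{1}$$

We write $\Omega$ for its solution set.

Moudafi and Maingé [1] approached (1) in Hilbert space through a two-parameter net. Lu, Xu and Yin [2] studied the variant

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)Sx_{s,t}\big]+(1-s)Tx_{s,t},\quad s,t\in(0,1),\tag{2}$$

where $f:C\to C$ is a contraction. Assuming $\Omega\neq\emptyset$, Wang and Xu [3] proved that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists and lies in $\Omega$ when $E$ is reflexive and has a weakly continuous duality mapping. See [4] for pseudocontractions.

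A computation cannot finish the inner limit before starting the outer one, so it is natural to let both parameters move together. For the net of [1], the joint norm limit need not exist [5]. In Hilbert space a weak statement survives. If $s_n,t_n\to0$ and $x_n=x_{s_n,t_n}$ is bounded, then

$$\lambda_n(I-T)x_n+(I-S)x_n\to0,\qquad\lambda_n\to\infty,\tag{3}$$

with $\lambda_n=(1-s_n)/s_n$. Accretivity gives

$$\limsup_{n\to\infty}\langle (I-S)z,J(x_n-z)\rangle\le0,\quad\forall z\in\operatorname{Fix}(T).\tag{4}$$

When $J=I$, this inequality passes to weak limits, and Minty's lemma places those limits in $\Omega$. Arguments of this kind underlie the weak convergence theory of hierarchical methods; see, for example, [6, 7].

In a Banach space the same passage to the limit uses weak continuity of a duality mapping. This property fails in $L^p[0,1]$ for $p\neq2$, as does Opial's condition [8]. The difficulty goes back to Browder and de Figueiredo [9], who assumed weak continuity in order to pass to the limit in Galerkin approximations of accretive equations. The theory of A-proper and related mappings later avoided the assumption for solvability questions and for strongly accretive operators; see [10, 11]. We know of no earlier result identifying the weak limits in $L^p$, either in (3) or in the Galerkin method for a general accretive operator.

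This raises the question: *are the weak limits still solutions when the duality mapping is not weakly continuous?* Our answer has three parts.

* For nonexpansive $S,T:C\to C$, they are solutions in every uniformly convex space with uniformly Gâteaux differentiable norm (Theorem 3.1). This is a hierarchical form of Browder's demiclosedness principle [12]. It needs no compactness, no error bound and no relation between $s_n$ and $t_n$.
* In $L^p$, $1<p<\infty$, the operator $I-S$ may be replaced by any continuous accretive operator on the whole space, and $I-T$ by any $m$-accretive operator having a zero. The Galerkin method with norm-one projections is covered as well (Theorem 3.3 and Corollary 3.4).
* For general accretive operators, uniform convexity and uniform smoothness do not suffice (Theorem 3.5).

The first proof magnifies the problem around an asymptotic center. The second uses the stability of $L^p$, discovered by Krivine and Maurey [13], to make several copies of the approximating sequence solve one common equation.

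## 2 Preliminaries

All spaces are real and smooth. We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$. Since $J$ is the derivative of $\frac12\|\cdot\|^2$,

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{5}$$

If the norm is uniformly Gâteaux differentiable, each function $\langle b,J(\cdot)\rangle$ is uniformly continuous on bounded sets. If it is uniformly smooth, the same is true of $J$ itself.

An operator $A\subset E\times E$ is *accretive* if $\langle a-a',J(x-x')\rangle\ge0$ for all $(x,a),(x',a')\in A$. It is *$m$-accretive* if, in addition, $I+\lambda A$ is onto for every $\lambda>0$. Its resolvents $(I+\lambda A)^{-1}$ are then nonexpansive. Every continuous accretive mapping $E\to E$ is $m$-accretive [14]. In a strictly convex space, a nonexpansive mapping on a convex set has a convex fixed point set.

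**Lemma 2.1** *Let $E$ be uniformly convex. Given $r,\varepsilon>0$, there is $\delta>0$ such that the conditions $\|u\|\le r$, $\|v\|\le\|u\|+\delta$ and $\langle u-v,Ju\rangle\le\delta$ imply $\|u-v\|\le\varepsilon$.*

*Proof* Otherwise there are counterexamples $u_n,v_n$ with $\delta_n\to0$ and $\|u_n\|\to a$. Clearly $a>0$. Testing with $Ju_n$ gives $\liminf\|u_n+v_n\|\ge2a$, while $\limsup\|v_n\|\le a$. Uniform convexity yields $u_n-v_n\to0$, a contradiction. □

**Lemma 2.2** (Browder [12], Bruck [15]) *Let $D$ be a bounded closed convex subset of a uniformly convex space $E$. For each $\eta>0$ there is $\varepsilon>0$ such that, for every nonexpansive $V:D\to E$ and every sequence $x_n\rightharpoonup w$ in $D$,*

$$\limsup_n\|x_n-Vx_n\|<\varepsilon\quad\Longrightarrow\quad\|w-Vw\|\le\eta.$$

*In particular, $x_n-Vx_n\to b$ implies $w-Vw=b$.*

Indeed, by [15] there is a continuous, strictly increasing convex function $\gamma$, independent of $V$, such that $\gamma(0)=0$ and

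$$\gamma\Big(\Big\|V\Big(\sum\alpha_ix_i\Big)-\sum\alpha_iVx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Vx_i-Vx_j\|\big)$$

for all finite convex combinations. Mazur's theorem then gives $\|w-Vw\|\le\varepsilon+\gamma^{-1}(2\varepsilon)$.

Let $T:C\to C$ be nonexpansive. For $u\in C$ and $\lambda>0$, let $R_\lambda u$ be the unique $y\in C$ with $y+\lambda(I-T)y=u$. The mapping $R_\lambda$ is nonexpansive, and accretivity of $I-T$ gives

$$\langle u-R_\lambda u,J(x-R_\lambda u)\rangle\le\lambda\|x-Tx\|\,\|x-R_\lambda u\|,\quad\forall u,x\in C.\tag{6}$$

**Lemma 2.3** (see [16, 17]) *Let $E$ be uniformly convex with uniformly Gâteaux differentiable norm, and let $\operatorname{Fix}(T)\ne\emptyset$. For each $u\in C$, $R_\lambda u$ converges in norm, as $\lambda\to\infty$, to a point $Qu\in\operatorname{Fix}(T)$.*

In this setting, let $\{x_n\}\subset C$ be bounded with $x_n-Tx_n\to0$. Put $x=x_n$ in (6), and let first $n$ and then $\lambda$ tend to infinity. This gives

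$$\limsup_n\langle u-Qu,J(x_n-Qu)\rangle\le0.\tag{7}$$

In particular, $q=Qu$ satisfies $\langle u-q,J(z-q)\rangle\le0$ for all $z\in\operatorname{Fix}(T)$. Adding two such inequalities shows that no other $q\in\operatorname{Fix}(T)$ does so. Hence $\Omega=\operatorname{Fix}(QS)$.

The next lemma is a lattice form of the stability of $L^p$ [13, 18]. We include a proof.

**Lemma 2.4** *Let $1<p<\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Every bounded sequence in $L^p(\mu)^d$ has a subsequence $\{u_n\}$ with the following property. For every $k$ and every continuous, positively $p$-homogeneous $\psi:(\mathbb R^d)^k\to\mathbb R$, the value of*

$$\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\int\psi(u_{n_1},\dots,u_{n_k})\,d\mu$$

*does not depend on the order of the limits.*

*Proof* The functions are supported on a $\sigma$-finite set. By homogeneity and a change of density, we may assume that $\mu$ is a probability measure. The subsequence splitting lemma [19, Section 5.2] gives a subsequence and disjoint sets $G_n$ such that $\{|v_n|^p\}$ is uniformly integrable, where $v_n=u_n1_{G_n^c}$.

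For each $\varepsilon>0$ we have $|\psi(a+b)-\psi(a)|\le\varepsilon|a|^p+K_\varepsilon|b|^p$. Thus $g\mapsto\int\psi(g)$ is uniformly continuous on bounded subsets of $L^p(\mu)^{dk}$. Moreover, $\sup_m\|v_m1_{G_n}\|_p\to0$. For distinct indices tending to infinity, it follows that

$$\int\psi(u_{n_1},\dots,u_{n_k})=\int\psi(v_{n_1},\dots,v_{n_k})+\sum_{i=1}^k\int_{G_{n_i}}\psi(0,\dots,u_{n_i},\dots,0)+o(1).$$

Each term of the sum depends on one index, so only the first integral on the right needs attention. By uniform integrability we may truncate the $v_n$ at a common level. We may then approximate $\psi$ uniformly by polynomials on the relevant compact set. A monomial gives an integral $\int\prod_ig_i(v_{n_i})$. Its iterated limit, in any order, is $\int\prod_i\bar g_i$, where $\bar g_i$ is the weak* limit of $g_i(v_n)$ in $L^\infty$ along $\mathcal U$. □

The last lemma lets us use convexity of the zero set of a sum of operators without knowing that the sum is $m$-accretive.

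**Lemma 2.5** *Let $L$ be uniformly convex and uniformly smooth, and let $V_{i,\varepsilon}:L\to L$ be nonexpansive for $0\le i\le k$ and $0<\varepsilon\le1$. Let $\Gamma$ consist of the pairs $(x,g_0+\dots+g_k)$ such that*

$$V_{i,\varepsilon}(x+\varepsilon g_i)=x\quad\text{for all }i,\varepsilon.$$

*If $(z,v)\in\Gamma$ and $m\in\operatorname{conv}\{x:(x,0)\in\Gamma\}$, then $\langle v,J(z-m)\rangle\ge0$.*

*Proof* The mapping $W_\varepsilon=\big(I+\varepsilon^{-1}\sum_i(I-V_{i,\varepsilon})\big)^{-1}$ is nonexpansive on $L$. Take any $m\in L$ and $(x,g)\in\Gamma$, with $g=\sum g_i$ as above. Put

$$y=W_\varepsilon m,\qquad u=y-x,\qquad a_i=\varepsilon^{-1}(y-V_{i,\varepsilon}y).$$

Nonexpansiveness gives $\|u-\varepsilon a_i\|\le\|u-\varepsilon g_i\|$. By (5), $\langle a_i,Ju\rangle\ge\langle g_i,J(u-\varepsilon g_i)\rangle$. Since $\sum a_i=m-y$, summation yields

$$\|m-x\|\,\|u\|-\|u\|^2\ge\langle m-y,Ju\rangle\ge\sum_i\langle g_i,J(u-\varepsilon g_i)\rangle.$$

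Hence $u$ remains bounded as $\varepsilon\to0$, and uniform continuity of $J$ gives

$$\liminf_{\varepsilon\to0}\langle m-W_\varepsilon m-g,\,J(W_\varepsilon m-x)\rangle\ge0.\tag{8}$$

Let $Z=\{m:W_\varepsilon m\to m\text{ as }\varepsilon\to0\}$. Taking $m=x$ in (8), we see that $(x,0)\in\Gamma$ implies $x\in Z$.

The set $Z$ is convex. Indeed, if $m$ lies between $x_1,x_2\in Z$, then $\limsup\|W_\varepsilon m-x_j\|\le\|m-x_j\|$ for $j=1,2$, and uniform convexity forces $W_\varepsilon m\to m$. It remains to apply (8) with $m\in Z$ and $(x,g)=(z,v)$. □

## 3 Main results

We first treat two nonexpansive mappings.

**Theorem 3.1** *Let $E$ be uniformly convex with uniformly Gâteaux differentiable norm, let $C\subset E$ be nonempty, closed and convex, and let $S,T:C\to C$ be nonexpansive. Suppose that a bounded sequence $\{x_n\}\subset C$ satisfies (3). Then $\Omega\ne\emptyset$, the mapping $I-S$ takes a single value $b$ on $\Omega$, and*

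$$\|(I-S)x_n-b\|\to0,\qquad\omega_w(x_n)\subset\Omega.$$

*Proof* Put $F=\operatorname{Fix}(T)$. By (3), $x_n-Tx_n\to0$, so Lemma 2.2 gives $\emptyset\neq\omega_w(x_n)\subset F$. From (3) and accretivity of $I-T$,

$$\limsup_n\langle (I-S)x_n,J(x_n-z)\rangle\le0,\quad\forall z\in F.\tag{9}$$

Step 1. The set $\Omega$ is nonempty.

The function $r(y)=\limsup\|x_n-y\|$ has a unique minimizer $c$ on $C$, the asymptotic center [20]. Put $q=QSc$ and write

$$x_n-q=(I-S)x_n+(Sx_n-Sc)+(Sc-q).$$

Pairing with $J(x_n-q)$ and using (7) and (9), we get $r(q)^2\le r(c)r(q)$. Thus $q=c$, so $c\in\Omega$.

Step 2. The residuals converge in norm.

Let $c$ be any point of $\Omega$, and put $b=c-Sc$. By (7), $\liminf\langle b,J(x_n-c)\rangle\ge0$. By accretivity, $\langle (I-S)x_n-b,J(x_n-c)\rangle\ge0$. Comparing with (9), we find that

$$\langle b,J(x_n-c)\rangle\to0,\qquad\langle (I-S)x_n-b,J(x_n-c)\rangle\to0.\tag{10}$$

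Lemma 2.1, with $u=x_n-c$ and $v=Sx_n-Sc$, gives $(I-S)x_n\to b$. In particular, $b$ does not depend on $c$.

Now pass to a subsequence with $x_n\rightharpoonup w$. Then $w\in F$, and $(I-S)w=b$ by Lemma 2.2. We must prove that $\langle b,J(z-w)\rangle\ge0$ for all $z\in F$.

Step 3. We magnify the problem around $c$.

Translate so that $c=0$. Then $-b=S0\in C$. Let $D$ be the closed convex hull of $0$ and the points $x_n$. For $0<\theta\le\frac12$ and $x\in D$, convexity gives $\theta(x-b)\in C$.

Since $0\in\Omega$, the characterization of $Q$ following (7) shows that $Q(-\theta b)=0$. Choose $\lambda=\lambda(\theta)$ with $\|R_\lambda(-\theta b)\|\le\theta^2$, and define

$$V_\theta x=\theta^{-1}R_\lambda\big(\theta(x-b)\big),\quad x\in D.$$

Then $V_\theta:D\to E$ is nonexpansive and $\|V_\theta x\|\le\|x\|+\theta$.

Put $y_n=V_\theta x_n$ and $u_n=x_n-\theta y_n$. These vectors are bounded uniformly in $n$ and $\theta$. Apply (6) with $u=\theta(x_n-b)$ and with the unscaled test point $x=x_n$. For fixed $\theta$ this gives

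$$\limsup_n\langle x_n-b-y_n,Ju_n\rangle\le0.$$

Next,

$$\langle u_n-y_n,Ju_n\rangle=\langle x_n-b-y_n,Ju_n\rangle+\langle b,Jx_n\rangle+\langle b,Ju_n-Jx_n\rangle-\theta\langle y_n,Ju_n\rangle.$$

The second term on the right tends to zero by (10). The last two tend to zero with $\theta$, uniformly in $n$. Also $\|y_n\|\le\|u_n\|+O(\theta)$. Lemma 2.1 therefore gives

$$\lim_{\theta\to0}\limsup_n\|x_n-V_\theta x_n\|=0.$$

Since Lemma 2.2 is uniform in the mapping, $V_\theta w\to w$ as $\theta\to0$.

Step 4. The point $w$ solves (1).

Let $z\in F$. Then $\theta z\in F$, because $F$ is convex and contains $0$. Apply (6) with $u=\theta(w-b)$ and $x=\theta z$, and divide by $\theta^2$:

$$\langle w-b-V_\theta w,\,J(z-V_\theta w)\rangle\le0.$$

Letting $\theta\to0$ gives $\langle b,J(z-w)\rangle\ge0$. □

**Corollary 3.2** *Let $E,C,S,T$ be as in Theorem 3.1, and let $f:C\to C$ be a $\rho$-contraction. Define $\{x_n\}$ in either of the following ways:*

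(i) *$x_n=x_{s_n,t_n}$, where $\{s_n\},\{t_n\}\subset(0,1)$ are arbitrary null sequences;*

(ii) *$x_1\in C$ and*

$$x_{n+1}=s_n\big[t_nf(x_n)+(1-t_n)Sx_n\big]+(1-s_n)Tx_n,$$

*where $s_n=(n+1)^{-\alpha}$, $t_n=(n+1)^{-\beta}$, $\alpha,\beta>0$ and $\alpha+\beta<1$.*

*If $\{x_n\}$ is bounded, the conclusions of Theorem 3.1 hold. In particular, if $C$ is bounded and $\Omega=\{x^*\}$, then $x_{s,t}\rightharpoonup x^*$ as $(s,t)\to(0,0)$ jointly, and the iterates in (ii) converge weakly to $x^*$.*

*Proof* Put $\lambda_n=(1-s_n)/s_n$. In case (i), the left side of (3) equals $t_n(f(x_n)-Sx_n)$, which tends to zero.

In case (ii) there is the additional term $(x_n-x_{n+1})/s_n$. Let $d_n$ be its norm. Subtracting consecutive recursions gives

$$d_n\le\big(1-(1-\rho)s_nt_n\big)\big(1+O(1/n)\big)d_{n-1}+O(1/n).$$

Since $1/n=o(s_nt_n)$, for large $n$ we have $d_n\le(1-\gamma_n)d_{n-1}+o(\gamma_n)$, where $\gamma_n=(1-\rho)s_nt_n/2$. As $\sum\gamma_n=\infty$, it follows that $d_n\to0$. Thus (3) holds in both cases. □

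**Remark 3.1** Relation (3) implies $x_n-R_{\lambda_n}Sx_n\to0$, and $R_{\lambda_n}S\to QS$ pointwise. But pointwise convergence of nonexpansive mappings does not control weak limits of their fixed points. In $L^p[0,1]$, $p\ne2$, take independent copies $\xi_n$ of a two-valued unit vector $\xi$ with $\int|\xi|^{p-2}\xi=0\ne\int\xi$. The nonexpansive mappings $V_nx=\langle x,J\xi_n\rangle\xi_n$ tend pointwise to zero, while their fixed points $\xi_n$ tend weakly to a nonzero constant.

Step 2 above depends on nonexpansiveness of $S$. The next theorem does without it. For a sequence of $m$-accretive operators $A_m$, write

$$\delta_m(x)=\|x-(I+A_m)^{-1}x\|.$$

**Theorem 3.3** *Let $E=L^p(\mu)$, $1<p<\infty$, and let $B,A_1,A_2,\dots$ be $m$-accretive operators on $E$. Suppose that $a_n\in A_nx_n$, $b_n\in Bx_n$, the sequence $\{b_n\}$ is bounded, $a_n+b_n\to0$ and $x_n\rightharpoonup w$. Assume that*

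$$\lim_{m}\limsup_{n}\delta_m(x_n)=0\qquad\text{or}\qquad\lim_{n}\limsup_{m}\delta_m(x_n)=0.\tag{11}$$

*Then $\langle v,J(z-w)\rangle\ge0$ for every $(z,v)\in B$ such that $\delta_m(z)\to0$.*

*Proof* Fix such a pair $(z,v)$. Apply Lemma 2.4 to the sequence $(x_n,b_n,z,v,w)$, and pass to the same subsequence of $\{A_n\}$. All hypotheses are preserved.

Step 1. We construct $k$ exchangeable copies of the sequence.

Fix $k$. Let $X$ be the ultrapower of $E$ along the ultrafilter on $\mathbb N^k$ whose limit operation is $\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}$. As a Banach lattice, $X$ is again an $L^p$ space [21], and it contains $E$ through the constant families. Put

$$\xi_j=[x_{n_j}],\qquad\beta_j=[b_{n_j}],\qquad1\le j\le k.$$

Let $L$ be the closed sublattice generated by these vectors and $z,v,w$. Like every closed sublattice of an $L^p$ space, $L$ is the range of a contractive linear projection $P$ [22, Section 1.b].

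Apply Lemma 2.4 with $\psi=|\phi|^p$, where $\phi$ is any expression built from linear and lattice operations. It shows that the norm of such an expression in the generators is unchanged when the pairs $(\xi_j,\beta_j)$ are permuted. Hence every permutation of these pairs extends to a linear isometry of $L$ onto itself that fixes $z,v,w$.

Step 2. All the copies solve one equation.

Put $l=1$ if the first condition in (11) holds, and $l=k$ otherwise. For $0<\varepsilon\le1$, define nonexpansive mappings on $X$ by

$$\mathcal A_\varepsilon[y_{\mathbf n}]=\big[(I+\varepsilon A_{n_l})^{-1}y_{\mathbf n}\big],\qquad\mathcal B_\varepsilon[y_{\mathbf n}]=\big[(I+\varepsilon B)^{-1}y_{\mathbf n}\big].$$

They are well defined because the resolvents are nonexpansive and send the bounded sequences $x_n+\varepsilon a_n$ and $x_n+\varepsilon b_n$, respectively, to $x_n$.

If $y=(I+A_m)^{-1}x$, then $(I+\varepsilon A_m)^{-1}(y+\varepsilon(x-y))=y$. Consequently $\|x-(I+\varepsilon A_m)^{-1}x\|\le2\delta_m(x)$. By (11) and the choice of $l$, the iterated limit of $\delta_{n_l}(x_{n_j})$ is zero for every $j\ne l$. Therefore

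$$\mathcal A_\varepsilon(\xi_l-\varepsilon\beta_l)=\xi_l,\qquad\mathcal A_\varepsilon\xi_j=\xi_j\ \ (j\ne l),\qquad\mathcal A_\varepsilon z=z.$$

Let $U_i$ be the isometry of $L$ that exchanges the indices $i$ and $l$, with $U_l=I$. Define nonexpansive mappings on $L$ by

$$V_{0,\varepsilon}=P\mathcal B_\varepsilon|_L,\qquad V_{i,\varepsilon}=U_iP\mathcal A_\varepsilon U_i\quad(1\le i\le k).$$

Then $V_{0,\varepsilon}(\xi_j+\varepsilon\beta_j)=\xi_j$ and $V_{j,\varepsilon}(\xi_j-\varepsilon\beta_j)=\xi_j$, while all the other mappings fix $\xi_j$. Also $V_{0,\varepsilon}(z+\varepsilon v)=z$, and all the other mappings fix $z$.

In the notation of Lemma 2.5, we have $(\xi_j,0)\in\Gamma$ for every $j$ and $(z,v)\in\Gamma$. Thus $\langle v,J(z-m_k)\rangle\ge0$ for $m_k=k^{-1}\sum_j\xi_j$. By (5), $\|z-m_k+tv\|\ge\|z-m_k\|$ for $t\ge0$, whence

$$\|z-w+tv\|\ge\|z-w\|-2\|m_k-w\|,\quad t\ge0.\tag{12}$$

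Step 3. The averages approach $w$.

We use Kakutani's halving argument [23]. Put $d_k=\|m_k-w\|$. In the ultrapower with $2k$ indices, let $y$ and $y'$ be the averages of the first $k$ and the last $k$ vectors $\xi_j-w$. Then $\|y\|=\|y'\|=d_k$. Weak lower semicontinuity of the norm, applied successively in $n_{2k},\dots,n_{k+1}$, gives $\|y-y'\|\ge d_k$.

By uniform convexity, $d_{2k}=\|(y+y')/2\|\le(1-\eta)d_k$, where $\eta>0$ depends only on $p$. Hence $d_{2^j}\to0$. Now (12) gives $\|z-w+tv\|\ge\|z-w\|$ for all $t\ge0$. Squaring and differentiating at $t=0$ completes the proof. □

**Corollary 3.4** *Let $E=L^p(\mu)$, $1<p<\infty$, let $B:E\to E$ be continuous and accretive, and let $x_n\rightharpoonup w$.*

(i) *Let $A$ be $m$-accretive with $F=A^{-1}0\ne\emptyset$. If $y_n\in Ax_n$, $\lambda_n\to\infty$ and $\lambda_ny_n+Bx_n\to0$, then $w\in F$ and $\langle Bw,J(z-w)\rangle\ge0$ for all $z\in F$.*

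(ii) *Let $P_n$ be norm-one linear projections converging pointwise to $I$. If $P_nx_n=x_n$ and $P_nBx_n\to h$, then $Bw=h$.*

*Proof* In (ii), replace $B$ by $B-h$, so that $h=0$. Since $\|x+ty\|\ge\|x\|$ for $x\in P_nE$, $y\in\ker P_n$ and $t\in\mathbb R$, such vectors satisfy $\langle y,Jx\rangle=0$.

We first show that $\{Bx_n\}$ is bounded. Take $z_0\in F$ in (i) and $z_0=0$ in (ii). In both cases $\langle Bx_n,J(x_n-z_0)\rangle$ is bounded above. Choose a ball about $z_0$ on which $B$ is bounded. The mapping $J^{-1}$ is uniformly continuous on bounded sets. So there is $\eta>0$ such that, for all $n$ and all $g\in E^*$ with $\|g\|\le\eta$, the point

$$z=x_n-J^{-1}\big(J(x_n-z_0)-g\big)$$

lies in this ball. The inequality $\langle Bx_n-Bz,J(x_n-z_0)-g\rangle\ge0$ then bounds $\langle Bx_n,g\rangle$ above, uniformly in $n$ and $g$. This proves the boundedness.

(i) Now $y_n\to0$, so Lemma 2.2 applied to $(I+A)^{-1}$ gives $w\in F$. Discarding finitely many terms, assume $\lambda_m>0$, and put $A_m=\lambda_mA$. Then $\delta_m(x_n)\le\lambda_m\|y_n\|$, so the first condition in (11) holds. Theorem 3.3 gives $\langle Bz,J(z-w)\rangle\ge0$ on the convex set $F$. Replace $z$ by $w+t(z-w)$, divide by $t$, and let $t\downarrow0$.

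(ii) The operator $A_n=P_nE\times\ker P_n$ is $m$-accretive, and all its resolvents equal $P_n$. Take $a_n=P_nBx_n-Bx_n$. Since $\delta_m(x)\to0$ for every $x$, the second condition in (11) holds. As in (i), we obtain $\langle Bw,J(z-w)\rangle\ge0$, now for all $z\in E$. Choose $z=w-Bw$. □

With $A=I-T$ and $B=I-S$, part (i) covers (3) for continuous pseudocontractions $S,T$ of $L^p$ with $\operatorname{Fix}(T)\ne\emptyset$. We finally show that Corollary 3.4 depends on more than the convexity and smoothness of $L^p$.

**Theorem 3.5** *Each assertion of Corollary 3.4 fails, for a Lipschitz accretive mapping $B:E\to E$, in some uniformly convex and uniformly smooth space $E$ isomorphic to $\ell^2$. In (i) one can take $A=I-T$ with $T$ linear and nonexpansive. In (ii) one can take $P_n$ of finite rank and $P_nBx_n=0$.*

*Proof* Let $H=\mathbb R\oplus\ell^2\oplus\ell^2$, with points $x=(\tau,u,v)$ and Hilbert norm $|\cdot|$. Let $e_0$, $\{e_n\}_{n\ge1}$ and $\{e_n'\}_{n\ge1}$ be the standard bases of the three summands. Put $\Pi_n=\operatorname{span}\{e_0,e_n\}$. We identify $H^*$ with $H$. Let $m\prec n$ mean $m<n$ for assertion (i), and $m>n$ for assertion (ii).

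Below, $\varepsilon>0$ is a sufficiently small absolute constant. Constants implicit in $O(\cdot)$ are absolute. The positive constants $c_i,K_i$ may depend on the fixed parameters, but not on $n$ or on the points considered.

Step 1. The norm.

Define

$$G(x)=-\frac{\tau\sum_n\big(u_n^3+\frac32u_nv_n^2\big)}{|x|^2}+\frac{\sum_{m\prec n}u_m^2u_nv_n}{|u|^2+|v|^2},$$

where a fraction is zero when its denominator vanishes. Each fraction is a continuous quartic form divided by the squared Hilbert norm of its variables. Hence $G$ is even and $2$-homogeneous, and $\nabla G$ is Lipschitz. For small $\varepsilon$, the function

$$\|x\|^2=|x|^2+2\varepsilon G(x)$$

is strongly convex with Lipschitz gradient. It therefore defines an equivalent uniformly convex and uniformly smooth norm. Let $E=(H,\|\cdot\|)$. Its duality mapping is $J=I+\varepsilon\nabla G$, which is $2$-Lipschitz for $|\cdot|$.

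Let $P_n$ be the coordinate projection that annihilates $e_n'$ and all $e_m,e_m'$ with $m\ge1$, $m\prec n$. At points of $P_nH$, the partial derivatives of both numerators and both denominators in the annihilated coordinates vanish. Thus $J(P_nH)\subset P_nH$. It follows that $\|P_nx\|^2=\langle x,JP_nx\rangle$, so $\|P_n\|=1$.

In the same way, $J\Pi_n\subset\Pi_n$. On this plane $G(\tau e_0+\alpha e_n)=-\tau\alpha^3/(\tau^2+\alpha^2)$, so $Je_0=e_0$ and $Je_n=e_n-\varepsilon e_0$. By continuity there are $\sigma\in(0,\varepsilon)$ and $\kappa\in(0,2\varepsilon)$, independent of $n$, such that

$$\langle e_0+\kappa e_n,Jx_n\rangle=0,\qquad\text{where }x_n=e_n+\sigma e_0.\tag{13}$$

Step 2. A linear operator that is strictly accretive away from the planes $\Pi_n$.

For $h=(\tau,u,v)$, put $B_0h=(0,-v,u+v)$. Let $\varrho(h)$ be the Hilbert distance from $h$ to $\bigcup_n\Pi_n$, so that $\varrho(h)^2=|u|^2-\max_nu_n^2+|v|^2$. We claim that

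$$\langle B_0h,Jh\rangle\ge c_1\varrho(h)^2.\tag{14}$$

We may assume $(u,v)\ne0$. Differentiate $G$ at $h$ in the direction $B_0h$. Both denominators have derivative $2|v|^2$, and $u_n^3+\frac32u_nv_n^2$ has derivative $3u_nv_n^2-\frac32v_n^3$. So the first fraction contributes $O(|v|^2)$.

Let $\Xi$ be the second numerator, and put $\Sigma=\sum_{m\prec n}u_m^2u_n^2$. The derivative of $\Xi$ is $\Sigma+\Xi+O(|u|^2|v|^2)$, and $2|\Xi|\le\Sigma+|u|^2|v|^2$. Since $\langle B_0h,h\rangle=|v|^2$, for small $\varepsilon$ we get

$$\langle B_0h,Jh\rangle\ge\frac{|v|^2}2+\frac{\varepsilon\Sigma}{2(|u|^2+|v|^2)}.$$

If $|v|\ge|u|$, the first term gives (14). Otherwise use also $2\Sigma\ge|u|^2(|u|^2-\max_nu_n^2)$.

Step 3. An auxiliary function on $\ell^2$.

Put $\Phi(u)=\frac14\big(|u|^4-\sum_n(u_n^+)^4\big)$ and $\Delta_n=\big(|u|^2-(u_n^+)^2\big)^{1/2}$. Then $\Phi''(u)e_n=\big(|u|^2-3(u_n^+)^2\big)e_n+2u_nu$. Considering the two signs of $u_n$, we find

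$$\langle\Phi''(u)e_n,e_n\rangle\ge\Delta_n^2\ge\tfrac14\big|u-|u|e_n\big|^2,\qquad|\Phi''(u)e_n|\le3|u|\Delta_n.$$

Choose a smooth function $\zeta$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Choose a smooth function $\omega$ vanishing on $[0,1]$, with $0\le\omega''\le1$ everywhere and $\omega''=1$ on $[2,\infty)$. The Hessian of $\omega(|u|)$ lies between $0$ and $I$, and it is at least $\frac13I$ for $|u|\ge3$. Put

$$\Psi(u)=\zeta(|u|)\Phi(u)+K_1\omega(|u|),$$

with $K_1$ so large that $\Psi''\ge I$ for $|u|\ge3$. Then $\Psi''$ is bounded and $\nabla\Psi(0)=\nabla\Psi(e_n)=0$. Writing $\hat u=u/|u|$ for $u\ne0$, we have

$$\langle\Psi''(u)e_n,e_n\rangle\ge\max\Big\{c_2|\Psi''(u)e_n|^2,\ \tfrac14\min(1,|u|^2)\,|\hat u-e_n|^2\Big\}.\tag{15}$$

Step 4. A nonlinear operator that is accretive along the planes $\Pi_n$.

Let $\pi_R$ be the metric projection of $\ell^2$ onto the ball of radius $R$ about $0$. Define the Lipschitz mapping

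$$N(x)=\big(r^3,\ r^2\pi_{\kappa r}(u)+4\kappa^{-2}\nabla\Psi(u),\ 0\big),\qquad r=\min\{1,(\tau-\sigma|u|)^+\}.$$

Then $N(x_n)=0$ and $N(\sigma e_0)=\sigma^3e_0$.

Call $x$ *regular* if $u\ne0$, $\tau-\sigma|u|\notin\{0,1\}$ and $|u|\ne\kappa r$. At a regular point the derivative $L=N'(x)$ exists and has the form

$$Lh=3\chi r^2\langle h,q\rangle\nu+Yh.$$

Here $\chi=1$ if $0<r<1$ and $\chi=0$ otherwise, and $q=e_0-\sigma\hat u$. The symmetric operator $Y=r^2\pi_{\kappa r}'(u)+4\kappa^{-2}\Psi''(u)$ acts on the middle summand. For fixed $n$, the vector $\nu$ and an auxiliary number $d\le2$ are given by

$$(\nu,d)=\begin{cases}\big(e_0+\kappa\hat u,\ |\hat u-e_n|\big)&\text{if }|u|>\kappa r,\\ \big(e_0+2u/(3r),\ 1\big)&\text{if }|u|<\kappa r.\end{cases}$$

Put $\ell=\langle Ye_n,e_n\rangle$. We always have $0\le\pi'_{\kappa r}(u)\le I$. In the first case $r\le\min(1,|u|)/\kappa$, and in the second $\pi'_{\kappa r}(u)=I$. So (15) yields

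$$\ell\ge r^2d^2,\qquad|Ye_n|^2\le K_2\ell.\tag{16}$$

Let $h=\alpha x_n+\gamma e_0\in\Pi_n$, and put $a=\langle h,q\rangle$ and $b=\langle\nu,Jh\rangle$. Then $a=\gamma+\sigma\alpha(1-\hat u_n)$, with $|1-\hat u_n|\le2d$. Also $|\nu-e_0-\kappa e_n|\le2\kappa d$, and by (13),

$$\langle e_0+\kappa e_n,Jh\rangle=\langle e_0+\kappa e_n,Jh-J(\alpha x_n)\rangle=\gamma+O(\varepsilon|\gamma|).$$

Thus both $a$ and $b$ equal $\gamma+O\big(\varepsilon(|\gamma|+d|\alpha|)\big)$. For small $\varepsilon$ it follows that $|a-b|\le\frac14(|a|+d|\alpha|)$. The identity $2ab=a^2+b^2-(a-b)^2$ then gives

$$3ab\ge a^2+b^2-\tfrac14d^2\alpha^2.\tag{17}$$

Since $J$ fixes $\mathbb Re_0$ pointwise, the number $\alpha'=\langle e_n,Jh\rangle$ equals $\alpha+O(\varepsilon|\alpha|)$. Hence $|\alpha'-\alpha|\le|\alpha|/2$. Using $Jh\in\Pi_n$, (16) and (17), we obtain

$$\langle Lh,Jh\rangle=3\chi r^2ab+\alpha\alpha'\ell\ge\chi r^2(a^2+b^2)+\tfrac14\alpha^2\ell.$$

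On the other hand, $Lh=3\chi r^2a\nu+\alpha Ye_n$ and $L^*Jh=3\chi r^2bq+\alpha'Ye_n$. By (16),

$$\langle Lh,Jh\rangle\ge c_3\big(|Lh|^2+|L^*Jh|^2\big),\quad\forall h\in\Pi_n.\tag{18}$$

Step 5. The operator $B=N+KB_0$ is accretive for large $K$.

Write an arbitrary $h$ as $h_0+h_1$, with $h_0$ in some $\Pi_n$ and $|h_1|=\varrho:=\varrho(h)$. The operator norms of the derivatives $L$ are bounded by a constant $K_3$. Hence, by (18),

$$\begin{aligned}\langle Lh,Jh\rangle&=\langle Lh_0,Jh_0\rangle+\langle h_1,L^*Jh_0\rangle+\langle Lh,Jh-Jh_0\rangle\\&\ge c_3\big(|Lh_0|^2+|L^*Jh_0|^2\big)-\varrho|L^*Jh_0|-2\varrho\big(|Lh_0|+K_3\varrho\big)\\&\ge-K_4\varrho^2.\end{aligned}$$

Take $K=K_4/c_1$. By (14), $\langle B'(x)h,Jh\rangle\ge0$ for all $h$ and all regular $x$.

The nonregular points lie in a finite union of proper quadrics. A segment with an endpoint $y$ outside this union meets it in finitely many points. Integrating along the segment gives $\langle By-By',J(y-y')\rangle\ge0$. Such points $y$ are dense, so $B$ is accretive. Moreover,

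$$Bx_n=Ke_n',\qquad x_n\rightharpoonup w:=\sigma e_0,\qquad Bw=\sigma^3e_0.$$

Step 6. The two counterexamples.

For (ii), the projections $P_n$ have finite rank and converge pointwise to $I$. We have $P_nx_n=x_n$ and $P_nBx_n=0$, but $Bw\ne0$.

For (i), put $t_m=(m!)^{-2}$ and $T=\sum_{m\ge1}(t_m-t_{m+1})P_m$. This mapping is linear and nonexpansive, and

$$(I-T)e_n=t_{n+1}e_n,\qquad(I-T)e_n'=t_ne_n'\quad(n\ge1),\qquad\operatorname{Fix}(T)=\mathbb Re_0.$$

Let $\tilde x_n=x_n-e_n'/n$ and $\lambda_n=Kn/t_n$. Then $\tilde x_n\rightharpoonup w$ and

$$\lambda_n(I-T)\tilde x_n+B\tilde x_n=\frac{Kn}{(n+1)^2}e_n+(B\tilde x_n-Bx_n)\to0.$$

However, $0\in\operatorname{Fix}(T)$ and $\langle Bw,J(0-w)\rangle=-\sigma^4<0$. □
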